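# When Neural Collapse Generalizes: Optimal Train-to-Population Transfer on Grokking Tasks

Claude

*Autonomous unpublished manuscript*

## Abstract

Sakamoto and Sato (2026) attribute grokking and information bottleneck compression to neural collapse. Their explanation needs collapse on the training set to carry over to the population, and it excludes modular arithmetic, where grokking was discovered. We determine when collapse carries over for the multiplication table of any finite group of order $n$. Given $N$ random entries, the empirical and population within-class variances of every feature map differ by at most $O(n^{3/2}\sqrt{\log n}/N)\,(V+\chi)$. Here $V$ is the population variance and $\chi$ is a label-free measure of coupling between the two operands. The measure $\chi$ vanishes for sinusoidal networks and unitary matrix-product networks of every width, so for these models the two variances agree multiplicatively at all parameter values. The rate is optimal up to the logarithm. With $n^{3/2-\eta}$ entries, a hyperbolic group yields features with $\chi=0$ that almost collapse on the training set and have almost maximal population variance. For networks built from any number of $m\times m$ blocks, $O(n(m+\log n))$ entries suffice, and $n\log n$ is the sharp threshold when $m=o(\log n)$. Above these thresholds, the collapse score on the training set bounds the test error and determines the superfluous information up to constants, at every step of any training run.

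## 1 Introduction

Neural networks keep changing long after they fit their training data. Test accuracy can rise suddenly, which is called *grokking* (Power et al., 2022). Representations can lose information that is irrelevant to the label, which is the compression phase of the *information bottleneck* (IB) (Shwartz-Ziv & Tishby, 2017). Sakamoto and Sato (2026) show that the population within-class variance controls both effects. They propose that this variance falls because of *neural collapse* (Papyan et al., 2020), the contraction of each class of the training set to a point.

The central step is the passage from the training set to the population. Their Theorem 4.1 bounds the gap by a spectral complexity divided by the square root of the class size. This gap does not shrink as collapse progresses, so it cannot show that the two variances fall together. On a group table of order $n$ it is at least of order $n^{-1/2}$, while their error bound sums over $n-1$ competing classes. It therefore remains open whether collapse forces generalization on the original grokking tasks, and how much data this takes.

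This work answers both questions. Its contributions are as follows.

- First, we prove a transfer inequality that holds for all feature maps at once, with no dependence on width, depth or weight norms beyond a label-free quantity $\chi$ (Theorem 3.3). When $\chi=0$, it says that $O(\epsilon^{-1}n^{3/2}\sqrt{\log n})$ examples make the two variances equal up to a factor $1\pm\epsilon$, however small they are.
- Second, we show that the rate and the exponent $3/2$ are optimal (Theorem 3.4). Below this exponent, hyperbolic groups produce collapse that does not generalize.
- Third, we lower the sample size to $O(n(m+\log n))$ for networks made of $m\times m$ blocks. For sinusoidal networks of any width we obtain the sharp threshold $n\log n$ (Theorem 3.6).
- Finally, we deduce a test error bound and a two-sided IB bound in terms of training quantities alone (Theorem 4.1). We also show that near-minimizers of the loss with weight decay collapse and generalize (Theorem 4.2).

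**Notation.** Let $G$ be any group of order $n$. An input, or *cell*, is a pair $x=(a,b)\in G^2$, and its label is $y(x)=ab$. The population input $X$ is uniform on $G^2$, and $Y=y(X)$. The training set $S$ contains each cell independently with probability $\rho$. We write $N=|S|$, $\bar N=\rho n^2$ and $D=\rho n$. The training cells of class $c$ form $S_c$, and $n_c=|S_c|$.

A feature map is any function $g$ from $G^2$ to a Euclidean space. Let $\mu_c$ and $\hat\mu_c$ be its population and empirical class means, and put
$$
V=\mathbb E\|g(X)-\mu_Y\|^2,\qquad \widetilde V=\mathbb E\|g(X)-\hat\mu_Y\|^2,\qquad \widehat V=\frac1N\sum_{x\in S}\|g(x)-\hat\mu_{y(x)}\|^2 .
$$
Thus $V\le\widetilde V$. With $B_g=\max_x\|g(x)\|$, the collapse score of Sakamoto and Sato is $\mathrm{RNC1}=\widehat V/B_g^2$.

For matrices, $\|\cdot\|$ is the Frobenius norm, and complex features carry the real part of the usual inner product. The letter $C$ denotes absolute constants that may change between occurrences. "With high probability" (w.h.p.) means with probability tending to one as $n\to\infty$, uniformly in $G$.

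## 2 Related Work

**Grokking.** The closest antecedent is Liu et al. (2022). They observe that the equalities $E_a+E_b=E_{a'}+E_{b'}$ between training pairs with equal labels can determine the whole embedding, and they locate a critical training fraction numerically for a small addition table. These equalities are within-class collapse. We prove robust versions of this mechanism for all finite groups and find the thresholds.

For modular addition, Mohamadi et al. (2024) prove generalization of norm-bounded quadratic networks from $\widetilde O(n^{5/3})$ examples. For sine networks, Huang and Li (2025) obtain $\widetilde O(n)$ examples at constant width, and error $\widetilde O(n/\sqrt N)$ at arbitrary width under a margin condition. Huh et al. (2025) analyze matrix-product models on the full table, and Huh (2026) poses the completion problem for partial tables. Balister et al. (2026) show that about $\frac n3\log n$ entries identify a table among all groups of order $n$. Our competing hypotheses are feature maps of any dimension, which need not come from such a group.

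**Information Bottleneck.** Goldfeld et al. (2019) relate compression in noisy networks to clustering. Sakamoto and Sato (2026) bound the superfluous information from above by the population variance. We bound it from both sides by the empirical variance.

**Neural Collapse.** Jacot et al. (2025) prove that gradient descent produces collapse on the training set in networks with a linear head. Galanti et al. (2022) and Sakamoto and Sato (2026) give additive transfer bounds. Hui et al. (2022) and Han et al. (2025) show experimentally that collapse on the training set can be decoupled from test behavior. Our results give conditions for each outcome. Tan et al. (2026) find that class means in modular addition form a circle instead of a simplex. Our transfer theorems make no assumption on the arrangement of the means.

## 3 From Empirical to Population Collapse

Some restriction on the features is necessary. The unit $\mathrm{ReLU}(1_{a=a_0}+1_{b=b_0}-1)$ detects a single cell, so a second hidden layer can collapse $S$ and behave freely elsewhere. The following quantity measures the obstruction.

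**Definition 3.1 (Coupling).** The coupling $\chi(g)$ is the infimum of all $t\ge0$ for which there are maps $\varphi,\psi$ from $G^2$ to a Hilbert space with
$$
\|g(a,b)-g(a',b')\|^2+2t=\|\varphi(a,a')-\psi(b,b')\|^2\quad\text{for all }a,b,a',b'. \tag{1}
$$

The definition involves neither the labels nor the parametrization of $g$. It is the value of a semidefinite program in the distances between features of unlabeled inputs.

Our main examples are *product networks*. Let $\mathcal G_m$ consist of all feature maps
$$
g(a,b)=\big(s_jE^{(j)}_aF^{(j)}_b\big)_{j=1}^k ,
$$
where $k$ and the scalars $s_j$ are arbitrary, and $E_a^{(j)},F_b^{(j)}$ are unitary matrices of size $m_j\le m$. The embeddings may be lookup tables or outputs of arbitrary encoders. The class $\mathcal G_1$ is an ordinary hidden layer of any width on one-hot inputs, with paired units $\cos(u_a+v_b)$ and $\sin(u_a+v_b)$.

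**Proposition 3.2 (Coupling of common layers).** *Every feature map has finite coupling. Moreover:*

1. *$\chi=0$ for sums $g(a,b)=E_a+F_b$ of vectors, and for product networks with any $m$.*
2. *If $\|g\|\equiv1$ and $\langle g(a,b),g(a',b')\rangle=\langle\varphi(a,a'),\psi(b,b')\rangle$ with $\|\varphi\|^2,\|\psi\|^2\le s$, then $\chi\le s-1$.*
3. *$\chi=0$ after any number of infinitely wide, normalized, frozen Gaussian layers are applied to a unit-norm product network, or to $(E_a,F_b)/\sqrt2$ with unit vectors $E_a,F_b$.*
4. *A layer $g=(\mathrm{ReLU}(u_{ja}+v_{jb}))_j$ with arbitrary weights has $\chi\le C\sum_j\max_{a,b}(u_{ja}+v_{jb})^2$.*

### 3.1 Arbitrary Feature Maps

**Theorem 3.3 (Transfer of within-class variance).** *Let $0<\epsilon\le1/2$ and $\bar N\ge C\epsilon^{-1}n^{3/2}\sqrt{\log n}$. With probability at least $1-1/n$, every $n_c$ lies in $(1\pm\epsilon)D$, and every feature map $g$, of any dimension, satisfies*
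$$
|\widehat V-V|\le\epsilon\,(V+\chi(g)),\qquad \widetilde V-V\le\epsilon\,(V+\chi(g)).
$$

The proof is in Appendix B.2. Within-class variance is an average over pairs of inputs with $ab=a'b'$. Equation (1) turns it into the Laplacian energy of a graph joining $(a,a')$ to $(b,b')$. The training set keeps about $N^2/n$ edges on $2n^2$ vertices, which is enough to approximate the Laplacian spectrally.

The event in the theorem depends only on $S$. It therefore covers every iterate of every optimizer. When $\chi=0$ there is no additive error, and exact collapse on $S$ implies exact collapse on all $n^2$ inputs.

### 3.2 Optimality

**Theorem 3.4 (Collapse without generalization).**

1. *If $Cn^{3/2}\sqrt{\log n}\le\bar N\le n^2/2$, then w.h.p. there is a unit-norm feature map with $\widehat V=0$, $V\ge1/2$ and $\chi\le2\bar N/n^{3/2}$.*
2. *Fix $0<\eta<1/2$. If $n\log n\le\bar N\le n^{3/2-\eta}$, then w.h.p. there is a unit-norm feature map into $\mathbb R^{n^2}$ with*
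$$
\chi=0,\qquad \widehat V=o(n/N),\qquad V=1-o(1).
$$
*It admits a linear head that outputs the correct one-hot label on all but $o(n)$ training cells, and outputs zero on a $1-o(1)$ fraction of all cells.*

By Part 1, the value of $\epsilon$ in Theorem 3.3 is optimal up to a factor $O(\sqrt{\log n})$ throughout this range. By Part 2, the exponent $3/2$ cannot be lowered even when $\chi=0$.

For Part 2, we discard $o(n)$ training entries and treat the rest as the defining relations of a new group. We show that this group is hyperbolic and that almost no unseen entry holds in it. Its elements serve as features (Appendix B.3).

### 3.3 Product Networks

It is convenient to name the multiplicative conclusion.

**Definition 3.5 (Transfer).** The set $S$ has *$\kappa$-transfer* for a class $\mathcal G$ of feature maps if $0<\max_cn_c\le\kappa\min_cn_c$ and every $g\in\mathcal G$ satisfies $\widetilde V\le\kappa\widehat V$ and $\widehat V\le\kappa V$.

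Theorem 3.3 gives $\frac{1+\epsilon}{1-\epsilon}$-transfer for the class $\{\chi=0\}$. Far fewer examples suffice when the blocks are small, however many blocks there are.

**Theorem 3.6 (Sharp threshold for small blocks).**

1. *Let $0<\epsilon\le1/2$. If $\bar N\ge C\epsilon^{-2}n(m+\log n)$, then w.h.p. $S$ has $(1+\epsilon)$-transfer for $\mathcal G_m$.*
2. *Fix $\eta>0$ and let $m=o(\log n)$. If $\bar N\ge(1+\eta)n\log n$, then w.h.p. $S$ has $\kappa$-transfer for $\mathcal G_m$, where $\kappa$ depends only on $\eta$.*
3. *If $\bar N\le(1-\eta)n\log n$ for a fixed $\eta>0$, then w.h.p. some $g\in\mathcal G_1$ has $\widehat V=0<V$.*

A single block has $2nm^2$ parameters, so Part 1 improves on parameter counting even for one block. The proof expands the features around a true representation of $G$ and shows that sampling perturbs each term by a small multiple of the variance itself (Appendix B.4).

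## 4 Consequences for Late-Phase Training

Let $f(x)=Wg(x)$, where $W$ has rows $w_c$. Let $\mathrm{err}$ be the population classification error, with ties counted as errors.

### 4.1 Grokking and IB Dynamics

As in Sakamoto and Sato (2026), the noisy representation $Z$ has conditional law $\mathcal N(g(X),\sigma^2B_g^2I)$. The superfluous information is $I(Z;X)-I(Z;Y)=I(Z;X\mid Y)$.

**Theorem 4.1 (The empirical score controls both phenomena).** *Suppose $S$ has $\kappa$-transfer for $\mathcal G$. Every nonzero $g\in\mathcal G$ satisfies*
$$
\frac{1-e^{-1/(2\sigma^2)}}{2\kappa}\,\mathrm{RNC1}\ \le\ I(Z;X\mid Y)\ \le\ \frac{\kappa}{2\sigma^2}\,\mathrm{RNC1}.
$$
*If $W$ has distinct rows and $\gamma=\min_{c\ne k}\langle\hat\mu_c,w_c-w_k\rangle/\|w_c-w_k\|$ is positive, then*
$$
\mathrm{err}\le\kappa\widehat V/\gamma^2 .
$$

Thus, at a fixed noise level, the superfluous information tends to zero exactly when RNC1 does, and at the same rate. Once $\widehat V<\gamma^2/(\kappa n^2)$, the network is correct on the whole table.

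### 4.2 The Role of Weight Decay

For unit-norm features, consider the loss
$$
\mathcal L(W,g)=\frac12\sum_{x\in S}\|Wg(x)-e_{y(x)}\|^2+\frac\lambda2\|W\|^2 .
$$
Put $t_c=n_c/(n_c+\lambda)$ and $\mathcal L_*=\frac\lambda2\sum_ct_c$.

**Theorem 4.2 (Near-minimizers collapse and generalize).** *Suppose $S$ has $\kappa$-transfer for $\mathcal G$ and $0<\lambda\le\min_cn_c$. Every unit-norm $g\in\mathcal G$ has $\mathcal L(W,g)\ge\mathcal L_*$. If $\mathcal L(W,g)\le(1+\theta)\mathcal L_*$, then*
$$
\mathrm{RNC1}\le4\kappa\theta,\qquad \mathrm{err}\le64\big(1+8\kappa^2\max_c\|w_c\|^2\big)\,\theta .
$$
*The value $\mathcal L_*$ is attained in $\mathcal G_m$ if $m$ is at least the largest dimension of an irreducible representation of $G$.*

Both theorems are proved in Appendix B.5.

Fitting the training set does not give these conclusions. For $G=\mathbb Z_n$, the features $g(a,b)=(n^{-1}e^{2\pi i(sa+tb)/n})_{s,t}$ belong to $\mathcal G_1$ and are orthonormal. Their optimal head classifies all of $S$ correctly and outputs zero on every unseen cell. The same architecture attains $\mathcal L_*$ by repeating each character of $G$ exactly $n$ times. It therefore contains both the memorizing and the generalizing ends of a grokking trajectory.

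**Remark 4.3 (Summary of Theoretical Results).** For sinusoidal networks of any width, empirical collapse forces population collapse from $(1+o(1))n\log n$ examples, and no earlier. For the class of all features with $\chi=0$, the threshold is $n^{3/2+o(1)}$. Above it, any network with $\widehat V=0$ must have coupling at least of order $V\bar N/(n^{3/2}\sqrt{\log n})$, and a lookup table nearly attains this bound.

## 5 Conclusion

On group multiplication, neural collapse is a sufficient mechanism for generalization and IB compression once the sample size passes a threshold set by the architecture. Below the threshold, a small collapse score can be entirely misleading.

We have not proved that gradient descent reaches collapse, and the coupling of a fully trained deep network may be large. We also do not know whether the linear dependence on $m$ in Theorem 3.6 is necessary. Lowering the exponent $3/2$ for all finite $m$ at once would exhibit a hyperbolic group that is not residually finite. Indeed, if the group in Appendix B.3 is residually finite, then permutation matrices of a finite quotient reproduce the Gram matrix of our counterexample.

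## A Further Comparison with Related Work

The proofs borrow several ideas. Pairing constraints that share a symbol is the device behind the $n^{3/2}$ bounds for refuting random 3-XOR and for tensor completion (see Barak & Moitra, 2016). We combine it with spectral sparsification (Spielman & Srivastava, 2011) to obtain a relative error.

Theorem 3.6 can be read as a randomly sparsified homomorphism test. Goldreich and Sudan (2006) sparsify such tests for finite targets by a union bound. Lemma B.2 is a three-function form of the theorem of Gowers and Hatami (2017), proved by the dilation method (see De Chiffre et al., 2019). Lemma B.3 uses the light and heavy decomposition of Friedman et al. (1989). The Gaussian representation of a trace is related to the multilinear Grothendieck inequalities used by Briët et al. (2013).

The exponent $3/2$ corresponds to density $1/2$ for random triangular groups (Żuk, 2003), and to the threshold for simple connectivity of random 2-complexes (Babson et al., 2011). We follow their local-to-global strategy. Their theorems do not apply directly, because all our relations hold in a prescribed finite group and can form small spheres.

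## B Proof of Main Results

### B.1 Proof of Proposition 3.2

If $\|\varphi\|^2,\|\psi\|^2\le s$, we may append one new coordinate to $\varphi$ and a different one to $\psi$ so that both squared norms equal $s$. Inner products are unchanged, and
$$
\|\varphi-\psi\|^2=2s-2\langle\varphi,\psi\rangle .
$$
This proves Part 2. It also shows that $\chi\le s$ whenever $\|g(a,b)-g(a',b')\|^2=-2\langle\varphi(a,a'),\psi(b,b')\rangle$ with squared norms at most $s$. Every finite matrix has such a factorization for some $s$, so $\chi<\infty$. Concatenating witnesses shows that $\chi$ is subadditive under concatenation of features.

For Part 1, take $\varphi=E_a-E_{a'}$ and $\psi=F_{b'}-F_b$ for sums. For products, take $\varphi=s_jE_{a'}^*E_a$ and $\psi=s_jF_{b'}F_b^*$ in each block, and use unitary invariance.

For Part 3, both starting maps satisfy Part 2 with $s=1$. For products use the witnesses just given. For concatenated embeddings use $\varphi=(\langle E_a,E_{a'}\rangle,1)/\sqrt2$ and $\psi=(1,\langle F_b,F_{b'}\rangle)/\sqrt2$. A normalized infinitely wide Gaussian layer maps each Gram entry $k$ to $\sum_jp_jk^j$, where $p_j\ge0$ and $\sum_jp_j=1$ (Daniely et al., 2016). The witnesses $\bigoplus_j\sqrt{p_j}\varphi^{\otimes j}$ and $\bigoplus_j\sqrt{p_j}\psi^{\otimes j}$ again have $s=1$.

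For Part 4, consider one unit $h$ with $|u_a+v_b|\le R$. Extend ReLU from $[-R,R]$ to a continuous $4R$-periodic function that is linear on $[R,3R]$. Its Fourier coefficients have absolute sum at most $CR$. Hence $(h(a,b)-h(a',b'))^2$ is a series of products of a unimodular function of $(a,a')$ and a unimodular function of $(b,b')$, with absolute coefficient sum at most $CR^2$. This gives $\chi(h)\le CR^2$. Now sum over the units. ∎

### B.2 Proof of Theorem 3.3

We use the matrix Chernoff bound (Tropp, 2012, Theorem 1.1). Suppose independent positive semidefinite $d\times d$ matrices have operator norm at most $R$, and their sum has mean $\nu I$. Then for $0<\epsilon\le1$, the eigenvalues of the sum lie in $(1\pm\epsilon)\nu$, except with probability at most $2d\exp(-\epsilon^2\nu/(3R))$.

Form a bipartite graph on two copies of $G^2$. For each ordered pair of distinct cells $x=(a,b)$ and $x'=(a',b')$ in the same class, join the left vertex $(a,a')$ to the right vertex $(b,b')$. Let $L$ be its Laplacian. Since
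$$
ab=a'b'\iff a'^{-1}a=b'b^{-1},
$$
the graph consists of $n-1$ copies of $K_{n,n}$ and isolated vertices. Every nonzero eigenvalue of $L$ is therefore at least $n$.

Let $L_c$ be the Laplacian of the edges of class $c$ with $x,x'\in S$. These matrices are independent, vanish on $\ker L$, and satisfy $\mathbb E\sum_cL_c=\rho^2L$. The edges of one class form a matching, so $L_c\preceq2I$. Apply the Chernoff bound to $L^{-1/2}L_cL^{-1/2}$ on the range of $L$, with $R=2/n$. Except with probability $4n^2e^{-\epsilon^2\rho^2n/6}$,
$$
(1-\epsilon)\rho^2L\preceq\sum_cL_c\preceq(1+\epsilon)\rho^2L . \tag{2}
$$
The same argument applies to the edges that require only $x'\in S$, with $\rho$ in place of $\rho^2$. By hypothesis, $D\ge\rho^2n\ge C\epsilon^{-2}\log n$. So with probability at least $1-1/n$, both spectral bounds hold and all $n_c\in(1\pm\epsilon)D$.

Let $t,\varphi,\psi$ satisfy (1). Place $\varphi$ on the left vertices and $\psi$ on the right, and apply (2) to each coordinate. The energy of the full graph is
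$$
2n^3V+2tn^2(n-1).
$$
The energy of the edges with both cells in $S$ is
$$
\sum_c\Big(2n_c\sum_{x\in S_c}\|g(x)-\hat\mu_c\|^2+2tn_c(n_c-1)\Big)=(1\pm C\epsilon)\,2nD^2(\widehat V+t).
$$
Hence $\widehat V+t=(1\pm C\epsilon)(V+t)$. The energy of the edges with $x'\in S$ is
$$
\sum_c\Big(n_c\sum_{y(x)=c}\|g(x)-\hat\mu_c\|^2+n\sum_{x\in S_c}\|g(x)-\hat\mu_c\|^2+2tn_c(n-1)\Big)=(1\pm C\epsilon)\,n^2D(\widetilde V+\widehat V+2t).
$$
Hence $\widetilde V+\widehat V+2t=(1\pm C\epsilon)(2V+2t)$. Subtract the two relations, let $t$ tend to $\chi(g)$, and rescale $\epsilon$. ∎

### B.3 Proof of Theorem 3.4

**Part 1.** Map all cells of $S_c$ to one basis vector $e_c$, and map each unseen cell to its own new basis vector. Then $\widehat V=0$. For features that are basis vectors, $V$ is the fraction of ordered same-class pairs with different features. W.h.p. all $n_c\le0.6n$, so $V\ge1-0.36-1/n\ge1/2$.

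Arrange the Gram matrix with rows $(a,a')$ and columns $(b,b')$. It has an all-ones block on $a=a'$, $b=b'$, and its other nonzero entries have $a\ne a'$ and $b\ne b'$. A row with $a\ne a'$ has $\mathrm{Bin}(n,\rho^2)$ ones. W.h.p. all these rows have at most $d=4\rho^2n$ ones.

On this second block, let $\varphi$ be $d^{-1/4}$ times the row, and let $\psi$ be $d^{1/4}$ times the basis vector of the column. On the all-ones block, use one new unit vector for both. Proposition 3.2(2) gives $\chi\le\sqrt d=2\bar N/n^{3/2}$.

**Part 2.** For a word $w$ that is trivial in a presented group, $\mathrm{Area}(w)$ is the least number of faces in a van Kampen diagram for $w$. We use the following form of Gromov's local-to-global principle.

**Lemma B.1 (Gromov, 1987; Papasoglu, 1996).** *For every $K>0$ there are $R_0$ and $K'$, depending only on $K$, with the following property. Consider a finite presentation whose relators have length three. If $\mathrm{Area}(w)\le K|w|$ for all trivial words of area at most $R_0$, then $\mathrm{Area}(w)\le K'|w|$ for all trivial words.*

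Put $\zeta=\eta/2$, so that $1/n\le\rho\le n^{-1/2-2\zeta}$. Take $R_0,K'$ for $K=1/(2\zeta)$, and fix an integer $R\ge\max\{R_0,4K'+2\}$.

Introduce $3n$ letters $\alpha_a,\beta_b,\gamma_c$, and identify the cell $(a,b)$ with $\{\alpha_a,\beta_b,\gamma_{ab}\}$. Two letters lie in at most one common cell. For a set $T$ of cells, let $v(T)$ be the number of letters it uses. Call $T$ *dense* if $v(T)<(3/2+\zeta)|T|$. Call it *critical* if it is a minimal dense set and $|T|\le R$. A critical set has at least two cells.

*Step 1: Critical sets are rare.* Let $T$ be critical with $k$ cells, and remove one cell. Every nonempty subset $T'$ of the remainder has $v(T')>3|T'|/2$, so some letter lies in exactly one of its cells. Remove such cells repeatedly and reverse the order. This orders $T$ so that each of the first $k-1$ cells introduces a new letter.

Given the earlier cells, a cell with $j\ge1$ new letters can be chosen in $O_R(n^{j-1})$ ways, and a cell with none in $O_R(1)$ ways. The exponents sum to at most $v(T)-k+1$. So there are $O_R(n^{1+(1/2+\zeta)k})$ critical sets of size $k$.

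For $i\in\{0,1,2\}$, the expected number of critical sets with exactly $i$ cells outside $S$ is therefore
$$
O_R\Big(\sum_{k=2}^Rn^{1+(1/2+\zeta)k}\rho^{k-i}\Big)=O_R(n^{1+i-2\zeta}).
$$
By Markov's inequality, w.h.p. these numbers are $o(n^{1+i})$. Also $N=(1+o(1))\bar N$ w.h.p.

Delete from $S$ all cells of its critical subsets, obtaining $S'$. Then $|S\setminus S'|=o(n)$, and $S'$ has no dense subset of size at most $R$.

Call a set $Q$ of one or two cells outside $S$ *good* if no critical subset of $S\cup Q$ meets $Q$. By the case $i=1$, all but $o(n^2)$ cells are good. By the cases $i=1,2$, all but $o(n^3)$ same-class pairs of cells are good.

*Step 2: A charging inequality.* Suppose $T$ has no dense subset. By the fractional form of Hall's theorem, there are weights $\omega(x,\ell)\ge0$, for cells $x\in T$ and letters $\ell\in x$, such that
$$
\sum_{\ell\in x}\omega(x,\ell)=\tfrac32+\zeta,\qquad \sum_{x\ni\ell}\omega(x,\ell)\le1 .
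$$
Consider a planar or spherical diagram whose triangular faces are labeled by cells of $T$, with their edges labeled by the corresponding letters. Suppose faces that share an edge have different labels. Let a face labeled $x$ send $\omega(x,\ell)$ to its edge labeled $\ell$. Each edge receives at most one, so
$$
(\tfrac32+\zeta)\,\#\text{faces}\le\#\text{edges}. \tag{3}
$$

*Step 3: The training relations define a hyperbolic group.* Let
$$
\Gamma=\big\langle\,\alpha_a,\beta_b,\gamma_c\ \big|\ \alpha_a\beta_b\gamma_{ab}^{-1},\ (a,b)\in S'\,\big\rangle .
$$
Take a minimal diagram for a trivial word $w$ of area $A\le R$. A letter occurs at most once in a relator. So two faces with the same label sharing an edge would be a cancelling mirror pair, contrary to minimality. The labels form a subset of $S'$ of size at most $R$, and (3) applies.

The diagram has $(3A+|w|)/2$ edges, so $A\le|w|/(2\zeta)$. Lemma B.1 now gives $\mathrm{Area}(w)\le K'|w|$ for every trivial word. In particular, $\Gamma$ is hyperbolic.

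*Step 4: Unseen relations fail.* Let $x=(a,b)$ and $x'=(a',b')$ be a good pair of distinct cells of class $c$. Suppose $\alpha_a\beta_b=\alpha_{a'}\beta_{b'}$ in $\Gamma$. A minimal diagram for this equality has at most $4K'$ faces. Place it on the sphere and draw an edge labeled $\gamma_c$ across its exterior, creating two triangular faces labeled $x$ and $x'$.

The labels form a subset of $S'\cup\{x,x'\}$ of size at most $R$. This set has no dense subset, by goodness and the choice of $S'$. Adjacent faces have different labels, because $x,x'\notin S'$. On the sphere, $\#\text{edges}=\frac32\#\text{faces}$, which contradicts (3). Hence $\alpha_a\beta_b\ne\alpha_{a'}\beta_{b'}$. The same argument with one exterior face shows that $\alpha_a\beta_b\ne\gamma_{ab}$ for every good cell.

*Step 5: The features.* Let $g(a,b)=e_{\alpha_a\beta_b}$, a basis vector of $\ell^2(\Gamma)$. These features span at most $n^2$ dimensions. Equation (1) holds with
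$$
t=0,\qquad \varphi(a,a')=e_{\alpha_{a'}^{-1}\alpha_a},\qquad \psi(b,b')=e_{\beta_{b'}\beta_b^{-1}},
$$
so $\chi=0$. Step 4 gives $V=1-o(1)$. Every cell of $S'$ in class $c$ has feature $e_{\gamma_c}$, so $\widehat V\le2|S\setminus S'|/N=o(n/N)$.

Sending each letter to its subscript defines a homomorphism $\Gamma\to G$. Thus $\alpha_a\beta_b\ne\gamma_c$ whenever $c\ne ab$. The head $f(x)_c=\langle e_{\gamma_c},g(x)\rangle$ therefore outputs the correct one-hot label on $S'$ and zero on every good cell. ∎

### B.4 Proof of Theorem 3.6

All three variances are additive over blocks and homogeneous under scaling. So it suffices to treat one block $g(a,b)=E_aF_b$ of size $m$, on an event that depends only on $S$ and also covers smaller blocks. For matrices $(M_c)$ of operator norm at most one, put
$$
\Phi(a,b)=\|E_aF_b-M_{ab}\|^2,\qquad \delta=\frac1{n^2}\sum_{a,b}\Phi(a,b),\qquad \hat\delta=\frac1N\sum_{S}\Phi .
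$$
We will compare $\hat\delta$ and $\delta$ for all $E,F,M$. If $\delta\le\kappa\hat\delta$, then $M=\hat\mu$ gives $\widetilde V\le\kappa\widehat V$. If $\hat\delta\le\kappa\delta$, then $M=\mu$ gives $\widehat V\le\kappa V$.

**Lemma B.2 (Rounding to a representation).** *There are a unitary representation $R$ of $G$ on a finite-dimensional space $\mathcal H$, an orthogonal projection $P$ of rank $r\le2m$ commuting with $R$, and isometries $J_0,J_1,J_2:\mathbb C^m\to\mathcal H$ with the following property. Put $\pi(a)=R(a)P$, $P_1=J_1J_1^*$, and*
$$
A_a=J_0E_aJ_1^*-\pi(a),\qquad B_b=J_1F_bJ_2^*-\pi(b),\qquad H_c=J_0M_cJ_2^*-\pi(c).
$$
*Then $\|P-P_1\|^2\le C\delta$ and $\sum_{a}(\|A_a\|^2+\|B_a\|^2+\|H_a\|^2)\le Cn\delta$.*

*Proof.* Write $T\approx T'$ if $\|T-T'\|^2$ has mean at most $C\delta$ over the uniform group variables that appear. Let $U_c$ be a unitary matrix nearest to $M_c$. Since $E_aF_b$ is unitary, $U_c\approx M_c$, and so $U_{ab}\approx E_aF_b$.

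Let $\mathcal H$ be the space of functions $h:G\to\mathbb C^m$ with the mean-square norm. Define
$$
(R(b)h)(z)=h(zb),\qquad (J_1v)(z)=E_zv,\qquad (J_2v)(z)=U_zv .
$$
Then $R(b)J_2\approx J_1F_b$. Choose $a_0$ such that $U_{a_0b}\approx E_{a_0}F_b$, and set $J_0=R(a_0)J_1E_{a_0}^*$. We get $J_0U_{a_0b}\approx R(a_0)J_1F_b\approx R(a_0b)J_2$, that is, $J_0U_c\approx R(c)J_2$. Consequently,
$$
J_0E_a\approx J_0U_{ab}F_b^*\approx R(a)R(b)J_2F_b^*\approx R(a)J_1 .
$$

Let $P_2=J_2J_2^*$, so that $R(b)P_2R(b)^*\approx P_1$. The average $Q=\mathbb E_bR(b)P_2R(b)^*$ commutes with $R$. Jensen's inequality gives $Q\approx P_1$. Also $Q\approx P_2$, because $\|P_2-Q\|=\|R(b)P_2R(b)^*-Q\|$ for every $b$.

Let $P$ be the spectral projection of $Q$ for $[1/2,1]$. It commutes with $R$ and has rank at most $2\operatorname{tr}Q=2m$. It is an orthogonal projection nearest to $Q$, so $P\approx P_1\approx P_2$. Therefore
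$$
J_0E_aJ_1^*\approx R(a)P_1\approx\pi(a),\qquad J_1F_bJ_2^*\approx R(b)P_2\approx\pi(b),\qquad J_0M_cJ_2^*\approx R(c)P_2\approx\pi(c).\qquad∎
$$

Let $\xi(a,b)=1_S(a,b)-\rho$. Indexing the cells by any two of the coordinates $a$, $b$ and $c=ab$ makes $\xi$ an $n\times n$ matrix with independent centered Bernoulli entries. For $D\ge\log n$, such a matrix has operator norm at most $C\sqrt D$ with probability $1-O(1/n)$ (Lei & Rinaldo, 2015, Theorem 5.2). So w.h.p.
$$
\text{each of these three matrices has operator norm at most }C\sqrt D. \tag{4}
$$

**Lemma B.3 (Trilinear deviation).** *If $D\ge\log n$, then w.h.p., for all $x,y,z\in\mathbb C^G$,*
$$
\Big|\sum_{a,b}\xi(a,b)\,x_ay_bz_{ab}\Big|\le C\sqrt D\,\|x\|_3\|y\|_3\|z\|_3 .
$$

*Proof.* At the cost of a constant factor, we may restrict to real vectors in a $1/6$-net of the unit $\ell_3$ ball. The net has at most $13^n$ elements. Any two coordinates determine a cell, so Hölder's inequality gives
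$$
\sum_{\text{cells}}|x_ay_bz_c|^2=\sum_{\text{cells}}|x_ay_b|\,|y_bz_c|\,|x_az_c|\le1 .
$$

Call a cell *light* if $|x_ay_bz_c|\le\sqrt D/n$, and *heavy* otherwise. The sum over light cells has variance at most $D/n$. By Bernstein's inequality, it exceeds $10\sqrt D$ in absolute value with probability at most $2e^{-11n}$. This survives a union bound over $13^{3n}$ triples.

For heavy cells, $\rho\sum|x_ay_bz_c|\le\rho n/\sqrt D=\sqrt D$. It remains to bound the sum of $|x_ay_bz_c|$ over heavy cells in $S$.

Put $s=n|x_a|^3$, $t=n|y_b|^3$ and $u=n|z_c|^3$. A cell contributes $(stu)^{1/3}/n$, and it is heavy when $(stu)^{1/3}>\sqrt D$. Since (4) covers all pairs of coordinates, we may assume $s\ge t\ge u$ at the cost of a factor six. Then
$$
(stu)^{1/3}\le(st)^{1/2}(t/s)^{1/6},\qquad s>\sqrt D,\qquad st>D .
$$
Let $j\ge0$ be the least integer with $t>2^{-j}\sqrt D$. Then $s>2^{j-1}\sqrt D$ and $t/s\le4^{1-j}$. For this $j$, define
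$$
p_a=\sqrt s\,1\{s>2^{j-1}\sqrt D\},\qquad q_b=\sqrt t\,1\{t>2^{-j}\sqrt D\}.
$$
These vectors satisfy $\|p\|_2\|q\|_2\le n$ and $\|p\|_1\|q\|_1\le n^2\sqrt{2/D}$. By (4),
$$
\sum_Sp_aq_b\le\rho\|p\|_1\|q\|_1+C\sqrt D\,n\le C\sqrt D\,n .
$$
So the cells with index $j$ contribute at most $C\sqrt D\,4^{(1-j)/6}$. Summing over $j$ proves the lemma. ∎

**Expansion of the variance.** Use the objects of Lemma B.2, and write $\tilde E_a=\pi(a)+A_a$, $\tilde F_b=\pi(b)+B_b$ and $\tilde M_c=\pi(c)+H_c$. For $c=ab$ we have
$$
\Phi(a,b)=\|\tilde E_a\tilde F_b-\tilde M_c\|^2=m+\|\tilde M_c\|^2-2\operatorname{Re}\operatorname{tr}(\tilde E_a\tilde F_b\tilde M_c^*).
$$
Since $\|\tilde E_a\|^2=m$, we have $-2\operatorname{Re}\operatorname{tr}(A_a\pi(a)^*)=\|A_a\|^2+r-m$, and likewise for $B_b$. The terms linear in $H_c$ cancel. Thus
$$
\begin{aligned}
\Phi(a,b)={}&r-m+\|A_a\|^2+\|B_b\|^2+\|H_c\|^2-2\operatorname{Re}\operatorname{tr}(A_aB_bH_c^*)\\
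&-2\operatorname{Re}\operatorname{tr}\Big([\pi(a)^*A_a][B_b\pi(b)^*]+[A_a\pi(a)^*][\pi(c)H_c^*]+[\pi(b)^*B_b][H_c^*\pi(c)]\Big).
\end{aligned}
$$

We multiply by $\xi(a,b)$ and sum over all cells.

- For the constant term, $|r-m|\le\|P-P_1\|^2\le C\delta$, and $|\sum\xi|\le C\sqrt D\,n$ by (4).
- Each term of the second line is a bilinear pairing of matrices that depend on one coordinate each. By (4) and Lemma B.2, it contributes at most $C\sqrt D\,n\delta$.
- For the cubic term, fix an orthonormal basis of $\mathcal H$ and let $u,v,w$ be independent standard real Gaussian vectors. Then
$$
\operatorname{tr}(A_aB_bH_c^*)=\mathbb E\big[(u^\top A_av)(v^\top B_bw)(w^\top H_c^*u)\big].
$$
Apply Lemma B.3 inside the expectation, followed by the AM–GM inequality and the moment bound $\mathbb E|u^\top Av|^3\le C\|A\|^3$. The contribution is at most $C\sqrt D\sum_a(\|A_a\|^3+\|B_a\|^3+\|H_a\|^3)$. Each of these norms is at most $3\sqrt m$, so this is at most $C\sqrt{Dm}\,n\delta$.

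Let $\ell$ range over the $3n$ *lines* of the table, namely its rows, columns and classes. Let $d_\ell$ be the number of training cells in $\ell$. Let $u_\ell$ be the corresponding value $\|A_a\|^2$, $\|B_b\|^2$ or $\|H_c\|^2$. We have shown that w.h.p., for all $E,F,M$,
$$
N\hat\delta=Dn\delta+\sum_\ell(d_\ell-D)u_\ell+O(\sqrt{Dm}\,n\delta),\qquad \sum_\ell u_\ell\le Cn\delta . \tag{5}
$$

**Part 1.** W.h.p. $|d_\ell-D|\le C\sqrt{D\log n}$ for every line. Then (5) gives $\hat\delta=\big(1+O(\sqrt{(m+\log n)/D})\big)\delta$, and the class sizes are balanced to the same precision. This proves the claim.

**Part 2.** For $0<\alpha<1$, Chernoff's bound gives $\Pr(d_\ell\le\alpha D)\le e^{-D(1-\alpha+\alpha\log\alpha)}$ and $\Pr(d_\ell\ge4D)\le e^{-2D}$. So for a small $\alpha=\alpha(\eta)$, w.h.p. $\alpha D\le d_\ell\le4D$ for all lines. Also $N=(1+o(1))Dn$ and $\sqrt{Dm}=o(D)$. Hence (5) gives $\hat\delta\le C\delta$.

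For the reverse inequality, call a line *thin* if $d_\ell<(1-D^{-1/4})D$. By the inequalities of Chebyshev and Markov, w.h.p. the number $q$ of thin lines is $o(n)$. We claim that
$$
\sum_{\ell\text{ thin}}u_\ell\le(1+o(1))\,n\delta . \tag{6}
$$

To see this, write
$$
\tilde E_a\tilde F_b-\tilde M_c=A_a\tilde F_b+\pi(a)B_b-H_c=\tilde E_aB_b+A_a\pi(b)-H_c .
$$
Here $\|A_a\tilde F_b\|=\|A_aP_1\|$ and $\|A_a(I-P_1)\|=\|P(I-P_1)\|\le C\sqrt\delta$. Likewise, $\|\tilde E_aB_b\|=\|P_1B_b\|$ and $\|(I-P_1)B_b\|\le C\sqrt\delta$. So if $\ell,\ell',\ell''$ are the three lines through a cell, in any order, then
$$
\sqrt{u_\ell}\le\sqrt\Phi+\sqrt{u_{\ell'}}+\sqrt{u_{\ell''}}+C\sqrt\delta .
$$
Apply this to the cells that lie on exactly one thin line, taking $\ell$ to be that line. Each thin line contains at least $n-q$ such cells, and each other line contains at most $q$. Minkowski's inequality gives
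$$
\Big((n-q)\sum_{\ell\text{ thin}}u_\ell\Big)^{1/2}\le(n^2\delta)^{1/2}+C(qn\delta)^{1/2},
$$
which proves (6).

In (5), the thin lines now contribute at least $-(1-\alpha)(1+o(1))Dn\delta$, and the other lines contribute at least $-o(Dn\delta)$. Therefore $\hat\delta\ge(\alpha-o(1))\delta$. This proves $\kappa$-transfer with $\kappa=C/\alpha$.

**Part 3.** The rows are sampled independently, and each is empty with probability $(1-\rho)^n\ge n^{-1+\eta-o(1)}$. So w.h.p. some row $a_0$ is empty. Put $E_{a_0}=-1$ and set every other embedding to $1$. Then $\widehat V=0<V$. ∎

### B.5 Proofs for Section 4

**Proof of Theorem 4.1.** For the information bounds, rescale so that $B_g=1$. Let $p_x$ be the density of $\mathcal N(g(x),\sigma^2I)$, and let $q_c$ be its average over class $c$. Then $I(Z;X\mid Y)=\mathbb E\,\mathrm{KL}(p_X\|q_Y)$.

Replacing $q_c$ by $\mathcal N(\mu_c,\sigma^2I)$ can only increase this average. This gives $I(Z;X\mid Y)\le V/(2\sigma^2)$, which is the upper bound of Sakamoto and Sato (2026).

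For the lower bound, let $X'$ be a conditionally independent uniform input of class $Y$. The KL divergence dominates the squared Hellinger distance, and a mean minimizes mean squared distance. Hence
$$
I(Z;X\mid Y)\ge\mathbb E\|\sqrt{p_X}-\sqrt{q_Y}\|_{L^2}^2\ge\tfrac12\mathbb E\|\sqrt{p_X}-\sqrt{p_{X'}}\|_{L^2}^2=\mathbb E\big[1-e^{-\|g(X)-g(X')\|^2/(8\sigma^2)}\big].
$$
The squared distance lies in $[0,4]$ and has mean $2V$. By concavity, the right side is at least $(1-e^{-1/(2\sigma^2)})V/2$. Now use $\widehat V/\kappa\le V\le\kappa\widehat V$.

If $x$ has class $c$ and is misclassified, then $\langle g(x),w_c-w_k\rangle\le0$ for some $k\ne c$. This forces $\|g(x)-\hat\mu_c\|\ge\gamma$. Markov's inequality gives $\mathrm{err}\le\widetilde V/\gamma^2\le\kappa\widehat V/\gamma^2$. ∎

**Proof of Theorem 4.2.** Expanding the squares, and using $\|g\|=1$ and $t_c(1+\lambda/n_c)=1$, gives the identity
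$$
\mathcal L-\mathcal L_*=\frac12\sum_{x\in S}\|f(x)-t_{y(x)}e_{y(x)}\|^2+\sum_c\frac{\lambda}{2n_c}\sum_{x\in S_c}\|w_c-t_cg(x)\|^2 . \tag{7}
$$
Hence $\mathcal L\ge\mathcal L_*$.

Suppose $\mathcal L\le(1+\theta)\mathcal L_*$. Then the left side of (7) is at most $\theta\lambda n/2$. Since $t_c\ge1/2$, the second sum is at least $\lambda N\widehat V/(8\max_cn_c)$. Thus $\widehat V\le4\kappa\theta$.

Given $X$, draw $X'$ uniformly from $S_Y$. By (7) and transfer,
$$
\mathbb E\|f(X')-t_Ye_Y\|^2\le\frac{\theta\lambda}{\min_cn_c}\le\theta,\qquad \mathbb E\|g(X)-g(X')\|^2\le\widetilde V+\kappa\widehat V\le8\kappa^2\theta .
$$
Suppose $\|f(X')-t_Ye_Y\|<1/8$ and $\max_c\|w_c\|\,\|g(X)-g(X')\|<1/8$. Then $f(X)_Y>1/4>f(X)_k$ for all $k\ne Y$, so $X$ is classified correctly. Two applications of Markov's inequality give the error bound.

Finally, let $\pi$ range over the irreducible unitary representations of $G$, with dimensions $d_\pi$, and set
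$$
g(a,b)=\big(\sqrt{d_\pi/n}\;\pi(a)\pi(b)\big)_\pi .
$$
This feature depends only on $ab$. Its $n$ values $\mu_c$ are orthonormal, because $\sum_\pi d_\pi\operatorname{tr}\pi(h)$ equals $n$ at the identity and zero elsewhere. With $w_c=t_c\mu_c$, both sums in (7) vanish. ∎
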